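# A randomized $3^{n/3}$ algorithm for the $k$-club problem and conditional limits on bounds and heuristics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of nodes of an undirected graph is a $k$-club if any two of its members are linked by a path of at most $k$ edges inside the set. We show that a randomized version of the *Drop* heuristic returns each maximal $k$-club of an $n$-node graph with probability at least $3^{-n/3}$. Hence there are at most $3^{n/3}$ maximal $k$-clubs, and a largest one can be found with high probability in $O(1.4423^n)$ time and polynomial space. For every fixed $k\ge2$, a base smaller than $3^{1/3}$ would give an exponential improvement on exhaustive search for CNF satisfiability with $\nu$ variables and $\nu^{1+\delta}$ clauses of arbitrary width, for some $\delta>0$. For $k=2$ the same holds for computing any bound within a factor $n^{1/2-\varepsilon}$ of the optimum. We also show that, unless P = NP, no polynomial algorithm for the 2-club problem improves the ratio $\sqrt n$ of the star solution by more than a constant factor.

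*Keywords:* Combinatorial optimization; $k$-club problem; Exact algorithms; Heuristics; Computational complexity

## 1. Introduction

Consider an undirected graph $G=(V,E)$ with $n$ nodes, and write $G[S]$ for the subgraph induced by $S\subseteq V$. The set $S$ is a *$k$-club* if its nodes are pairwise at distance at most $k$ in $G[S]$. It is a *$k$-clique* if this holds for distances measured in $G$. A $k$-club is *maximal* if no other $k$-club contains it. The $k$-club problem asks for a $k$-club of largest cardinality, and we denote that cardinality by $Z_k(G)$. Logarithms are in base 2, and $O^*$ hides polynomial factors.

Clubs serve as models of cohesive groups in social networks (Mokken, 1979) and in protein interaction networks (Balasundaram et al., 2005). For $k\ge 2$, a subset of a $k$-club need not be a $k$-club, so most arguments developed for cliques do not apply.

Bourjolly et al. (2000) introduced the heuristics *Constellation* and *Drop*. Bourjolly et al. (2002) proved NP-hardness and gave an algorithm that branches on two distant nodes. For $k=2$, Carvalho and Almeida (2011) developed cutting planes and LP-guided versions of *Drop*. On some of their instances a large gap remained between upper bounds and heuristic values. They also observed that the 2-club problem appears to be harder than the 2-clique problem. Their study raises two questions: how much computation is needed to narrow the gap, and is the difference between the two problems intrinsic?

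The branching algorithm takes $O^*(2^d)$ time when $d$ nodes must be deleted (Schäfer et al., 2012). Hartung et al. (2015) showed that a smaller base for this parameter would speed up CNF satisfiability. In terms of $n$, Chang et al. (2013) obtained $O^*(1.62^n)$, which is still the bound quoted by Dumont et al. (2025). Applying the monotone local search theorem of Fomin et al. (2019) to the $O^*(2^d)$ algorithm gives randomized time $O^*(1.5^n)$, and we regard this as the bound to beat. Asahiro et al. (2018) showed that ratio $O(\sqrt n)$ is attainable in polynomial time and that ratio $n^{1/2-\varepsilon}$ is NP-hard.

Our lower bounds on exponential running times use the following hypothesis.

**(H)** There are no $\varepsilon,\delta>0$ for which a bounded-error randomized algorithm decides, in time $O(2^{(1-\varepsilon)\nu})$, the satisfiability of CNF formulas with $\nu$ variables and at most $\nu^{1+\delta}$ clauses of arbitrary width.

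By the sparsification lemma of Impagliazzo et al. (2001), the randomized Strong Exponential Time Hypothesis implies (H). We avoid that stronger assumption because subexponential algorithms for formulas of bounded width have recently been reported; see the discussions in Molter (2026) and Kundu et al. (2026). We know of no algorithm that refutes (H), and our reductions are valid whether or not it holds.

In this paper we prove the following.

(a) For every $k$, a maximum $k$-club can be found with high probability in $O^*(3^{n/3})$ time and polynomial space (Propositions 7 and 8).

(b) A graph has at most $3^{n/3}$ maximal $k$-clubs, and the base is best possible for every fixed $k\ge2$ (Proposition 8). This extends the bound of Moon and Moser (1965) for cliques.

(c) Under (H), the base in (a) is best possible for every fixed $k\ge2$. For $k=2$ it remains so even if only a bound within a factor $n^{1/2-\varepsilon}$ is required (Proposition 6).

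(d) For some constant $\gamma$, it is NP-hard to distinguish $Z_2(G)\ge n/3$ from $Z_2(G)\le\gamma\sqrt n$ (Proposition 5).

The algorithm, in Section 4, can be read independently of the reductions in Sections 2 and 3.

## 2. Formulations

A binary vector $x$ describes a 2-club exactly when
$$x_i+x_j-\sum_{r\in N_i\cap N_j}x_r\le1$$
for all distinct non-adjacent $i,j$, where $N_i$ is the set of neighbours of $i$. Carvalho and Almeida (2011) call this a *packing constraint* when the sum is empty and a *neighbourhood constraint* otherwise. Packing constraints can limit a club to one node out of three. A neighbourhood constraint with $x_i=x_j=1$ demands a node from a given set. We isolate these two effects in an auxiliary problem.

### 2.1. The selection problem

An *instance* consists of $T$ disjoint triples, whose union $X$ is the set of *elements*, and a family of non-empty subsets of $X$ called *demands*. A *selection* contains exactly one element of each triple. It is *feasible* if it meets every demand, and the instance is feasible if it has such a selection.

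Let $F$ be the graph on the elements and demands in which *incidence edges* join each demand to its elements, and *triple edges* join elements of the same triple. We use two restrictions.

- The instance is *$D$-bounded*, for an integer $D\ge2$, if every node of $F$ has at most $D$ incidence edges. There are then at most $3DT$ demands.
- It is *$k$-separated* if no path of at most $2k$ incidence edges links two elements of one triple. In particular, no demand contains two such elements.

Separation is needed because the elements of a demand will have a common neighbour in $G$. It rules out the usual encoding of groups of Boolean variables over a larger domain (Traxler, 2008), since a demand cannot simply forbid one element of a triple. We therefore combine that encoding with the idea of codes for memories with defective cells (Kuznetsov and Tsybakov, 1974).

**Proposition 1.** *For all $k\ge1$ and $\eta>0$ there is an integer $c$ with the following property. Let $\Phi$ be a CNF formula with $\nu$ variables, each occurring in at most $B$ clauses, whose clauses have between 1 and $w$ literals. Put $D=(2^wB)^c$. In time polynomial in $\nu$ and $D$, one can build a $D$-bounded, $k$-separated instance with*
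$$T\le(1+\eta)\nu/\log3+D$$
*that is feasible if and only if $\Phi$ is satisfiable.*

**Proof.** For a large integer $t$, let $W=\{1,\dots,3t\}$ and
$$b_1=\Big\lfloor\log\binom{3t}{t}\Big\rfloor,\qquad b_2=\Big\lfloor\log\Big(\binom{2t}{t}\Big/(5t)\Big)\Big\rfloor .$$
Since $b_1+b_2=3t\log3-O(\log t)$, we can fix $t$ so that $3t/(b_1+b_2)\le(1+\eta)/\log3$.

Let $f_1$ map the $t$-subsets of $W$ onto $\{0,1\}^{b_1}$. Let $f_2$ map them to $\{0,1\}^{b_2}$ so that every value is taken inside every $2t$-subset of $W$. A random map violates this with probability at most $2^{3t}2^{2t}e^{-5t}<1$, so $f_2$ exists. Thus $(f_1(I_1),f_2(I_2))$ takes all possible values as $(I_1,I_2)$ ranges over pairs of disjoint $t$-sets.

Split the variables into $\lceil\nu/(b_1+b_2)\rceil$ *packets* of each kind $\alpha\in\{1,2\}$. A packet of kind $\alpha$ has $b_\alpha$ variables, and unused variables are added if necessary. Call two packets adjacent if some clause involves both. This graph has degree at most $3tBw$.

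Greedily match packets of different kinds that are at distance greater than $k$. At most $(3tBw+1)^k$ packets of each kind remain. Match each of them with a new packet of the other kind, made of unused variables.

For each matched pair create a *block* of $3t$ triples $\{(i,1),(i,2),(i,3)\}$, $i\in W$. Given a selection and a block, let $I_\alpha$ be the set of $i$ for which $(i,\alpha)$ is selected. Introduce in each block the demands $J\times\{\alpha\}$, for all $\alpha\in\{1,2,3\}$ and all $(2t+1)$-subsets $J$ of $W$. They say that $|I_\alpha|\ge t$, and hence that $|I_1|=|I_2|=|I_3|=t$. Such a selection gives the values $f_\alpha(I_\alpha)$ to the packet of kind $\alpha$ in each block. Every truth assignment arises in this way.

Now let a clause involve $r\le w$ packets, of kinds $\alpha_1,\dots,\alpha_r$. For every choice of $t$-sets $J_1,\dots,J_r$ whose values $f_{\alpha_j}(J_j)$ falsify the clause, introduce the demand
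$$\bigcup_{j=1}^r\big((W\setminus J_j)\times\{\alpha_j\}\big),$$
with the $j$th part taken in the block of the $j$th packet. A selection meeting the earlier demands misses this one exactly when $I_{\alpha_j}=J_j$ in that block for every $j$. This proves the equivalence.

An element $(i,3)$ shares demands only with elements whose second coordinate is 3. Every other element corresponds to a packet, and two that share a demand correspond to equal or adjacent packets. Hence the instance is $k$-separated.

Each demand has at most $2tw+1$ elements, and each element lies in at most $2^{3t}+3tB\,2^{3tw}$ demands. Also $T\le3t\big(\lceil\nu/(b_1+b_2)\rceil+(3tBw+1)^k\big)$. The stated bounds follow for large $c$. □

### 2.2. Representation by a graph

Consider a graph on $X\cup Y$, with $Y$ disjoint from $X$, in which each demand $C$ is given two nodes $a(C),b(C)\in Y$. These pairs, and the pairs inside a triple, are called *critical*. The graph *represents* the instance for a given $k$ if the following hold.

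**(P1)** Two elements of one triple are at distance greater than $k$.

**(P2)** Every path of length at most $k$ from $a(C)$ to $b(C)$ meets $C$. For each $x\in C$ there is such a path whose only element is $x$.

**(P3)** Every non-critical pair is linked by a path of length at most $k$ whose interior nodes lie in $Y$.

No $k$-club then has more than $T+|Y|$ nodes. Those with exactly that many are the unions of $Y$ with a feasible selection.

We need $Y$ to be much smaller than $X$, so many demands must share the same nodes of $Y$. Proposition 2 arranges this without creating short cycles.

**Proposition 2.** *Let $L\ge2$ and $g\ge3$. In a graph of maximum degree at most $L$, let $Q$ be a set of nodes of degree less than $L$. In polynomial time one can add at most $|Q|/L+L^g$ nodes, and join each node of $Q$ to exactly one of them, so that all degrees remain at most $L$ and no new cycle of length at most $g$ appears.*

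**Proof.** Take the nodes $v\in Q$ in turn. If some added node of degree less than $L$ is at distance at least $g$ from $v$ in the current graph, join $v$ to it. Otherwise join $v$ to a new node. In the second case, all earlier added nodes of degree less than $L$ are within distance $g-1$ of $v$, so there are fewer than $L^g$ of them. At any time, therefore, at most $L^g$ added nodes have degree less than $L$. At most $|Q|/L$ have degree $L$. □

Take a $D$-bounded, 1-separated instance, $L\ge D+4$ and $g\ge6$. Apply Proposition 2 twice in succession to $F$ and a set $Q$ of demands. The first application gives each $C\in Q$ a *row* $a(C)$, and the second gives it a *column* $b(C)$. For a row or column $u$, let $X(u)$ be the union of its demands. Then
$$X(u)\text{ contains at most one element of each triple},\tag{1}$$
$$X(a(C))\cap X(b(C))=C.\tag{2}$$
Indeed, a violation of (1) would give a 5-cycle through $u$, and a violation of (2) would give a 4-cycle or a 6-cycle through $a(C)$.

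## 3. Upper bounds

Let $\Delta$ be the maximum degree of $G$. A node of degree $\Delta$ and its neighbours form the *star solution*, and
$$\Delta+1\le Z_2(G)\le\min\{n,\Delta^2+1\}\le\sqrt n\,(\Delta+1).\tag{3}$$
Thus upper and lower bounds within a factor $\sqrt n$ are available in linear time. This section examines the cost of improving them.

### 3.1. Hard graphs for $k=2$

We build a representation in which losing one row or column destroys every large 2-club. Its frame is the affine part of the polarity graph of Erdős et al. (1966).

**Proposition 3.** *For every $\eta\in(0,1]$ there is a constant $c$ with the following property. Given a $D$-bounded, 1-separated instance with $T\ge D^c$, one can build in polynomial time a graph $G$ with $n\le(3+\eta)T$ nodes that represents it for $k=2$. If the instance is infeasible, then $Z_2(G)\le D^c\sqrt n$.*

**Proof.** Put $L=D^{c_0}$, $\ell=2L^6$ and $\beta=\lceil\log(L+1)\rceil$. The integer $c_0$ is taken large in terms of $\eta$, and then $c$ is taken large in terms of $c_0$. By Bertrand's postulate there is a prime $p$ with
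$$64DT/L\le p^2\le256DT/L .$$

*Terminals.* Split the demands into at most $\lceil3DT/L^7\rceil$ *batches* of at most $L^7$ demands. Construct rows and columns for each batch separately, with $g=6$. After adding nodes with $X(u)=\emptyset$, each batch has exactly $\ell$ rows, numbered $1,\dots,\ell$, and $\ell$ columns, numbered $\ell+1,\dots,2\ell$.

The elements, rows and columns are the *terminals* of $G$. Join each row or column $u$ to the elements of $X(u)$. Join a row and a column of the same batch unless they form a critical pair.

A *unit* is a triple or a batch. A triple has three *classes*, one per element, numbered 1, 2, 3. A batch has its rows as class 1 and its columns as class 2.

*Positions.* For a point $z=(z_1,z_2)\in\mathbb F_p^2$, with abscissa $z_1$, let
$$\Lambda(z)=\{y\in\mathbb F_p^2:\ y_2+z_2=y_1z_1\}.$$
Each non-vertical line is $\Lambda(z)$ for exactly one $z$. Moreover, $y\in\Lambda(z)$ if and only if $z\in\Lambda(y)$.

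Identify $\mathbb F_p$ with $\{0,\dots,p-1\}$ and put $h=(p-1)/2$. Each unit receives a point as its *home*. The batches receive distinct homes $z$ with
$$0\le z_1\le h-2,\qquad 0\le z_2<\lfloor(h-1)/(2\ell)\rfloor .$$
For large $c$, the number of such points is at least $0.9p^2/(8\ell)\ge3.6DT/L^7$, which suffices. The triples are spread evenly over all $p^2$ points. Each point is then home to at most $L+1$ units, and we label these with distinct strings of $\beta$ bits.

The terminals in class $\alpha$ of a unit with home $z$ receive as *position* the point of $\Lambda(z)$ with abscissa $z_1+\alpha$. The position and $\alpha$ together determine the home.

*Hubs.* For every point $z$, every $j\in\{1,\dots,\beta\}$ and all $\alpha_0,\alpha_1\in\{1,2,3\}$, create a *hub* with position $z$. Join it to all other hubs and all terminals with positions on $\Lambda(z)$, subject to one exception. In a unit with home $z$ whose label has $j$th bit $e$, join it only to class $\alpha_e$.

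*Anchors.* Call the residues $0,\dots,h$ *low* and the others *high*. Give the $i$th node of the batch with home $z$ the *partner* $h+2\ell z_2+i$. Each row or column is *assigned* the pair formed by the abscissa of its position and its partner.

That abscissa lies in $[1,h]$, and the partner lies in $[h+1,p-2]$. The partner determines $z_2$ and $i$, and hence the class $\alpha$. Two facts follow:

- No pair is assigned twice.
- The nodes with a given partner have their positions on one parabola, $y_2=(y_1-\alpha)y_1-z_2$.

For each $\xi\in\mathbb F_p$, create an *anchor* $A_\xi$. Join it to all hubs and terminals whose positions have abscissa $\xi$, and to all rows and columns with partner $\xi$. For $\xi$ low and $\xi'$ high, join $A_\xi$ to $A_{\xi'}$ unless $(\xi,\xi')$ is assigned. This completes $G$.

The anchors induce a bipartite graph, and hubs and elements are adjacent to only one anchor each. Consequently:

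**(A)** If $(\xi,\xi')$ is assigned to $u$, then $A_\xi$ and $A_{\xi'}$ are non-adjacent and $u$ is their only common neighbour.

The set $Y=V\setminus X$ consists of $9\beta p^2$ hubs, $p$ anchors and at most $p^2$ rows and columns. Hence $|Y|\le11\beta p^2\le\eta T$ for large $c_0$.

*The graph represents the instance.* Consider two terminals in different classes of a unit with home $z$. Their positions are distinct points of $\Lambda(z)$, so a hub adjacent to both would have position $z$. The exception excludes this. They share no anchor either: their abscissae differ, and in a batch the abscissae are low while the partners are high and distinct. Their common neighbours are therefore terminals, and (1) and (2) give (P1) and (P2).

For (P3), we go through the non-critical pairs.

- Two low anchors are both adjacent to $A_{p-1}$, and two high anchors to $A_0$. A low and a high anchor are adjacent or covered by (A).
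- Given $A_\xi$ and a node $u$ with position $y$, let $z$ be the point of $\Lambda(y)$ with abscissa $\xi$. Some hub at $z$ is equal or adjacent to $u$, and it is adjacent to $A_\xi$.
- Two nodes whose positions have the same abscissa share an anchor.
- A non-critical pair from different classes of one unit is adjacent.
- Any remaining pair has positions on a line $\Lambda(z)$, and some hub at $z$ is equal or adjacent to each of its nodes. If they belong to different units with home $z$, choose a bit $j$ where the labels differ and set $\alpha_0,\alpha_1$ accordingly. Otherwise the exception concerns at most one class, and we take $\alpha_0=\alpha_1$ equal to it.

*Large 2-clubs contain all rows and columns.* Call an edge *plain* if it joins a hub to a hub or a terminal, and *special* otherwise. There is a bound $K=L^{O(1)}$, with $K\ge2$, on both the number of special edges at a hub or terminal and the number of nodes sharing a position.

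Say that a node with position $z$ *owns* the line $\Lambda(z)$, and that $A_\xi$ owns the vertical line with abscissa $\xi$. A plain edge from a node leads to a position on the line that the node owns. We claim:

**(B)** If a node does not own a line $M$, its neighbours occupy at most $K+1$ points of $M$.

For a hub or terminal, plain edges account for at most one point and special edges for at most $K$. For an anchor, its vertical line accounts for at most one point and its parabola for at most two.

Let $S$ be a 2-club, and let $\Pi$ be the set of positions of its hubs and terminals. Suppose that no node of $S$ owns the line $M$. Put $r=|\Pi\cap M|$, and choose one representative in $S$ at each of these $r$ points.

Two representatives are adjacent or have a common neighbour in $S$. In the latter case the two edges cannot both be plain, since that neighbour would own $M$. So the two representatives can be named $u,v$ in such a way that $v$ is adjacent to a node $u'\in S$ that equals $u$ or is joined to $u$ by a special edge. Given $u$, there are at most $K+1$ choices of $u'$. By (B), each leaves at most $K+1$ choices of $v$. Thus $\binom r2\le r(K+1)^2$, and
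$$|\Pi\cap M|\le r_0:=2(K+1)^2+1\quad\text{whenever }M\text{ has no owner in }S.\tag{4}$$

Suppose first that some point $z$ is not in $\Pi$. The plane is covered by the vertical line through $z$ and the $p$ lines $\Lambda(y)$ with $y\in\Lambda(z)$. By (4), at most $r_0$ of these points $y$ belong to $\Pi$. For every other such $y$, (4) gives $|\Pi\cap\Lambda(y)|\le r_0$. Hence $|\Pi|\le(2r_0+1)p$. Since $p\le\sqrt n$, for large $c$ we obtain
$$|S|\le p+K(2r_0+1)p\le D^c\sqrt n .$$

Suppose next that $\Pi=\mathbb F_p^2$. For large $c$ we have $p>r_0$, so (4), applied to the vertical lines, puts every anchor in $S$. By (A), $S$ contains all rows and columns. By (P1) and (P2), $S\cap X$ has at most one element of each triple and meets every demand. It therefore extends to a feasible selection. □

### 3.2. Hard graphs for $k\ge3$

For larger $k$ we construct a representation without a gap. The difficulty is to prevent short paths that pass through several elements.

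**Proposition 4.** *For all $k\ge3$ and $\eta>0$ there is a constant $c$ with the following property. Given a $D$-bounded, $k$-separated instance with $T\ge D^c$, one can build in polynomial time a graph with at most $(3+\eta)T$ nodes that represents it for this $k$.*

**Proof.** Put $L=D^{c_0}$, with $c_0$ a large integer, and $g=4k$. Starting from $F$, apply Proposition 2 twice to the set of all demands, obtaining rows and columns. Then apply it twice to $X$, obtaining two *ports* for each element. In the resulting graph $F^*$, every cycle of length at most $g$ lies in $F$.

The terminals of $G$ are again the elements, rows and columns. We build $G$ in four steps.

1. Join each row $a$ to $X(a)$. Give each column $b$ a *tail*: a path of $k-2$ new nodes, the first joined to $b$ and the last to all of $X(b)$.

2. Include the ports, each joined to its elements. Give each row and column one new pendant neighbour. These neighbours and the ports are the *gates*. Attach to each gate a pendant path of $\lfloor(k-3)/2\rfloor$ edges, whose far end is its *tip*.

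3. Call two distinct gates *incompatible* if some critical pair has one node adjacent to each, and *compatible* otherwise. For odd $k$, join the tips of compatible gates. For even $k$, add nodes adjacent only to tips, so that two tips have a new common neighbour exactly when their gates are compatible.

4. Attach a pendant path of $\lfloor(k-1)/2\rfloor$ edges to every non-terminal created so far. For odd $k$, identify the far ends of these paths. For even $k$, make them a clique. The nodes added in this step form the *core*.

For even $k$, step 3 needs only $O(L^4\log T)$ nodes. Each gate is incompatible with at most $4L$ others. Colour the gates with $O(L^2)$ colours so that gates within distance two in the incompatibility graph have different colours. Add one node for each colour class, joined to its tips. Between two classes $I,J$, the incompatible pairs form a matching. Label the gates of $I\cup J$ with strings of $O(\log T)$ bits that coincide exactly for matched gates. For each index $j$ and bit $e$, add a node joined to the tips of those gates of $I$ whose $j$th bit is $e$ and those gates of $J$ whose $j$th bit is not $e$. These nodes cover precisely the compatible pairs.

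Thus $|Y|=O(DT/L+L^{4k}+L^4\log T)$, with a constant depending only on $k$. This is at most $\eta T$ if first $c_0$ and then $c$ are large enough.

*Property (P3).* Any two non-terminals are linked through the core by at most $k-1$ edges, and every terminal is adjacent to a gate. Terminals with a common gate, or with compatible gates, are linked by at most $k$ edges through non-terminals. The only pairs for which this needs checking are elements $x,y$ of different triples with no common port.

Let their ports be $u_1,u_2$ and $v_1,v_2$. If $u_i$ and $v_i$ are incompatible for both $i$, then $F^*$ contains a closed walk
$$x,\ u_1,\ x_1,\ y_1,\ v_1,\ y,\ v_2,\ y_2,\ x_2,\ u_2,\ x,$$
where $x_1y_1$ and $x_2y_2$ are triple edges. Either $x_1\ne x$ or $y_1\ne y$. The four ports are distinct, so $u_1$ or $v_1$ lies on a cycle of length at most $10\le g$. This is impossible.

*Properties (P1) and (P2).* Consider a path of length at most $k$ linking a critical pair, and cut it at its terminals into pieces. A piece that visits the core has length at least $k+1$. Any other piece containing two gates has length at least $k$, with equality only if the gates next to its ends are compatible. Such a piece would be the whole path, and its ends would not be critical. The possible pieces are therefore:

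- an edge between a row and an element;
- a path of length $k-1$ along a tail, between a column and an element;
- a path of length 2 between elements, through a port or the last node of a tail.

A path from $a(C)$ to $b(C)$ needs a piece of each of the first two forms, and has no room for any other. By (2), its element belongs to $C$. Every element of $C$ gives such a path, so (P2) holds.

Finally, each piece corresponds to a walk in $F^*$ that is at most twice as long and uses no triple edge. A path between two elements of one triple would therefore give a path in $F^*$ of length at most $2k$ without triple edges. With the triple edge between its ends, it forms a cycle of length at most $g$, which must lie in $F$. This contradicts $k$-separation and proves (P1). □

### 3.3. The cost of better bounds

For constant $D$, Proposition 3 shows that (3) has the best order of magnitude attainable in polynomial time, unless P = NP.

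**Proposition 5.** *There is a constant $\gamma$ for which it is NP-hard to distinguish graphs with $Z_2(G)\ge n/3$ from graphs with $Z_2(G)\le\gamma\sqrt n$.*

**Proof.** Satisfiability is NP-complete with three literals per clause and at most four occurrences per variable (Tovey, 1984). Apply Proposition 1 with $k=\eta=1$, so that $D$ is constant. Add triples that lie in no demand until $T$ is large enough, and apply Proposition 3. A satisfiable formula gives $Z_2(G)=T+|Y|\ge n/3$. An unsatisfiable one gives $Z_2(G)\le D^c\sqrt n$. □

Allowing $D$ to grow lets us treat the formulas in (H). We use the width reduction of Schuler (2005), in the manner of Calabro et al. (2006).

**Proposition 6.** *Let $0<\varepsilon<1/2$. Suppose that a bounded-error algorithm with running time $O(3^{(1-\varepsilon)n/3})$ does one of the following:*

*(i) it computes $Z_k(G)$ for some fixed $k\ge2$;*

*(ii) for large $n$, it distinguishes $Z_2(G)\ge n/3$ from $Z_2(G)\le n^{1/2+\varepsilon}$.*

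*Then, for some $\delta>0$, the satisfiability of CNF formulas with $\nu$ variables and at most $\nu^{1+\delta}$ clauses can be decided with bounded error in time $O(2^{(1-\varepsilon/2)\nu})$. In particular, (H) fails.*

**Proof.** For $k=2$, (i) implies (ii). We therefore use Proposition 3 for (ii) and Proposition 4 for $k\ge3$. Fix $\eta\in(0,1]$ such that
$$\theta=(1-\varepsilon)(1+\eta)^2<1-\varepsilon/2 ,$$
and note that $\theta>1/2$. Let $c_1\ge1$ be the constant of Proposition 1, and $c_2\ge1$ that of Proposition 3 or 4. Put
$$\delta=\frac{\varepsilon}{14c_1c_2},\qquad w=\lceil4\delta\log\nu\rceil,\qquad B=\lceil\nu^{2\delta}\rceil .$$

Take a formula with $m\le\nu^{1+\delta}$ clauses. We may assume that $\nu$ is large and that no clause repeats a variable. While some clause has more than $w$ literals, choose $w$ of them and branch. In the first branch, replace the clause by their disjunction. In the second, set all of them to false. The formula is satisfiable exactly when some leaf formula is.

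A path from the root takes the first branch at most $m$ times. Hence at most $\binom{m+j}{j}$ leaves are reached by taking the second branch exactly $j$ times. Each of them has $\nu'=\nu-jw$ variables.

At a leaf, at most $mw/B=o(\nu)$ variables occur in more than $B$ clauses. Try all their values, discarding formulas with an empty clause. Apply Proposition 1 to each remaining formula, and add $\lceil\sqrt\nu\,\rceil$ triples that lie in no demand. Then $D\le\nu^{7c_1\delta}$, so
$$D^{c_2}\le\nu^{\varepsilon/2}\le T^{\varepsilon}.$$
Proposition 3 or 4 applies and gives a graph with
$$n\le3(1+\eta)^2\nu'/\log3+o(\nu).$$

For $k\ge3$, the formula is satisfiable exactly when $Z_k(G)=T+|Y|$. For $k=2$, the satisfiable and unsatisfiable cases are the two alternatives in (ii). The leaf is therefore decided in time $2^{\theta\nu'+o(\nu)}$. This includes $O(\nu)$ repetitions of each call, which make the total error probability small.

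Since $2^{-\theta w}\le\nu^{-2\delta}$, the total time is at most
$$2^{\theta\nu+o(\nu)}\sum_{j\ge0}\binom{m+j}{j}2^{-\theta wj}=2^{\theta\nu+o(\nu)}\,(1-2^{-\theta w})^{-(m+1)}=2^{\theta\nu+o(\nu)}.\qquad\square$$

Applying (ii) with $\varepsilon/2$ gives the approximation statement in (c). Under (H), no procedure running in time $O(3^{(1-\varepsilon)n/3})$ guarantees an upper or lower bound within a factor $n^{1/2-\varepsilon}$ of $Z_2(G)$. This covers cutting plane algorithms, whichever inequalities they use, as well as heuristics.

## 4. Heuristics

For $k=2$, *Constellation* returns the star solution. *Drop* begins with $V$ and deletes nodes until a $k$-club is left. Carvalho and Almeida (2011) guided these deletions by node values obtained from linear programs. We also attach values to the nodes, but let a deleted node pass its value to a node that was too far from it.

### 4.1. Weighted Drop

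Start with $U=V$ and with weight $\mu_i=1$ at every node. While $U$ is not a $k$-club, do the following.

1. Choose any $i,j\in U$ at distance greater than $k$ in $G[U]$.
2. Declare $i$ the winner with probability $\mu_i/(\mu_i+\mu_j)$, and $j$ the winner otherwise.
3. Give the winner weight $\mu_i+\mu_j$. Give the loser weight 0 and remove it from $U$.

The output is the final set $U$. A run has fewer than $n$ iterations and takes polynomial time.

Moving all the weight of one node to another is the device used by Motzkin and Straus (1965) for cliques and by Frankl and Rödl (1984) for hypergraphs. Random transfers that preserve expectations are familiar from dependent rounding (Srinivasan, 2001). Here the pairs are discovered during the run, as deletions lengthen distances.

**Proposition 7.** *Let $k\ge1$, and let $S$ be a maximal $k$-club with $s$ nodes. Whatever rule is used in step 1, Weighted Drop returns $S$ with probability at least*
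$$\max\{3^{-n/3},\ (s/n)^s\}.$$

**Proof.** We show that each iteration preserves the conditional expectation of
$$P=\prod_{i\in S}\mu_i .$$
If $S\not\subseteq U$, then $P=0$ and it remains 0. If $S\subseteq U$, any two nodes of $S$ are within distance $k$ in $G[U]$, so the chosen pair contains at most one of them. If it contains none, $P$ is unchanged. If $i\in S$ and $j\notin S$, only the factor $\mu_i$ changes, and its expected new value is
$$\frac{\mu_i}{\mu_i+\mu_j}\,(\mu_i+\mu_j)=\mu_i .$$
The final value of $P$ therefore has expectation 1.

That value is positive only if the output contains $S$. The output is a $k$-club, so by maximality it then equals $S$. In that case $P$ is a product of $s$ positive integers with sum $n$. Since $a\le3^{a/3}$ for every positive integer $a$, we have $P\le3^{n/3}$. The arithmetic–geometric mean inequality gives $P\le(n/s)^s$. Hence
$$1\le\Pr[\text{the output is }S]\cdot\min\{3^{n/3},(n/s)^s\}.\qquad\square$$

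With arbitrary positive starting weights $x_i$, for instance weights derived from an LP solution, the same proof gives probability at least $\big(s/\sum_{i\in V}x_i\big)^s\prod_{i\in S}x_i$.

### 4.2. Exact algorithm

Repeating the heuristic turns it into an exact method.

**Proposition 8.** *For every $k\ge1$, an $n$-node graph has at most $3^{n/3}$ maximal $k$-clubs. A maximum $k$-club can be found in $O^*(3^{n/3})$ time and polynomial space, with error probability at most $e^{-n}$. For every fixed $k\ge2$ and $\varepsilon>0$, there are arbitrarily large graphs with at least $3^{(1-\varepsilon)n/3}$ maximum $k$-clubs.*

**Proof.** The events of returning different maximal $k$-clubs are disjoint, and each has probability at least $3^{-n/3}$. This proves the first statement.

For the second, perform $\lceil n3^{n/3}\rceil$ independent runs and keep the largest output. A given maximum $k$-club is missed by all runs with probability at most $e^{-n}$.

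For the third, apply Proposition 3 or 4 to an instance with $T$ triples and no demands. The graph has at most $(3+\eta)T$ nodes and exactly $3^T$ maximum $k$-clubs. Choose $\eta$ small enough. □

The algorithm uses only one property of $k$-clubs: in any infeasible set $U$, one can efficiently find two nodes that lie together in no feasible subset of $U$. The robust and hereditary 2-clubs studied by Komusiewicz et al. (2019) also have this property. Their $O(1.62^n)$ bound for these problems thus improves to randomized time $O^*(3^{n/3})$.

## 5. Conclusions

Under (H), the optimal base for randomized exact solution of the $k$-club problem is $3^{1/3}$ for every fixed $k\ge2$. A maximum 2-clique is a maximum clique in the square of $G$, and can be found in $O^*(1.1996^n)$ time (Xiao and Nagamochi, 2017). Under (H), the difference in difficulty observed by Carvalho and Almeida (2011) is therefore exponential in the worst case.

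For $k=2$, the two classical heuristics mark the two ends of the range. *Constellation* attains ratio $\sqrt n$ in linear time, and repeated runs of *Weighted Drop* reach the optimum in $O^*(3^{n/3})$ time. Under (H), every ratio from 1 up to $n^{1/2-\varepsilon}$ requires that same base.

These are worst-case results, and they do not predict performance on random test graphs. We leave open whether the base $3^{1/3}$ can be attained deterministically, and whether Proposition 6(ii) has an analogue for $k\ge3$.
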